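# A SHORT PROOF OF POLYNOMIAL CONVERGENCE UNDER THE JARNER–ROBERTS DRIFT CONDITION

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the theorem of Jarner and Roberts that a $\psi$-irreducible, aperiodic Markov chain satisfying $PV\le V-cV^\alpha+b\mathbb 1_C$, with $V\ge1$ finite, $C$ petite and $0\le\alpha<1$, is polynomially regular and converges at polynomial rates in norms weighted by powers of $V$. The only result quoted from Markov chain theory is the description of aperiodicity by a small set. No coupling, split chain or renewal theorem is needed. The argument also yields their theorem on systems of drift conditions.

*AMS subject classifications.* 60J05, 60J10.

*Key words and phrases.* Markov chains, drift conditions, polynomial convergence, residual kernel.

## 1. Introduction

This paper gives an elementary proof of the main result of Jarner and Roberts (2002), their Theorem 3.6. Let $P$ be a $\psi$-irreducible, aperiodic transition kernel satisfying

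$$PV\le V-cV^\alpha+b\mathbb 1_C, \tag{1}$$

where $V\ge1$ is finite, $b$ and $c$ are positive constants, $C$ is petite and $0\le\alpha<1$. For $1\le\beta\le1/(1-\alpha)$ write $V_\beta=V^{1-\beta(1-\alpha)}$ and $r_\beta(n)=(n+1)^{\beta-1}$. The theorem asserts that $P$ is $(V_\beta,r_\beta)$-regular and that, for every $x$,

$$r_\beta(n)\,\|P^n(x,\cdot)-\pi\|_{V_\beta}\to0,\qquad n\to\infty, \tag{2}$$

where $\pi$ is the invariant distribution.

The original proof derives drift conditions for powers of $V$, bounds moments of hitting times by induction, and interpolates. Convergence is then taken from the general theorem of Tuominen and Tweedie (1994). Douc, Fort, Moulines and Soulier (2004) replace the induction by a time-dependent test function, but rely on the same theorem.

The shortest arguments we know that avoid this theorem are of two kinds. Douc, Moulines and Soulier (2006) and Andrieu, Fort and Vihola (2015) construct a coupling, pass to a drift condition on the product space, and estimate the coupling time over successive returns to $C\times C$. Their proofs are written for a one-step minorization and assume $\inf_{C^c}cV^\alpha>b$, which for $\alpha=0$ forces $C=E$. Cañizo and Mischler (2023) use contraction and interpolation estimates for measures of total mass zero. They assume a local coupling condition on a large enough level set of $V^\alpha$, which for $\alpha=0$ amounts to uniform ergodicity. These works give explicit constants and other subgeometric rates, which we do not pursue. To recover the whole theorem from them, however, one must still reduce to their hypotheses, treat $\alpha=0$, and prove regularity.

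Our proof has three steps and treats all $\alpha$ and $\beta$ together. First, once the chain is killed, adding a bounded function to $V$ removes the term $b\mathbb 1_C$. Second, Minkowski's inequality turns the resulting drift condition into a bound on moments up to the killing time. Killing on a given set then gives regularity. Third, killing at regeneration leads to a renewal equation. For initial measures of mass zero we may subtract a constant from the regeneration probability, and this makes the equation a strict contraction in $\ell^1$. That observation, which we have not seen elsewhere, takes the place of both coupling and renewal theory.

The other ingredients have known sources. The residual kernel and the decomposition (12) are classical; see Nummelin (1984). Hervé and Ledoux (2023) use drift conditions for this kernel to study a series representation of $\pi$. Modifying a drift function by a bounded term is a familiar device. The test function in Lemma 3.2 is essentially the polynomial case of Proposition 2.1 of Douc, Fort, Moulines and Soulier (2004). Tuning an equivalent weight to obtain a contraction is in the spirit of Hairer and Mattingly (2011), and we construct $\pi$ from a Cauchy sequence as Cañizo and Mischler (2023) do.

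Section 2 fixes notation and records the minorization we need. Section 3 contains the proof. Section 4 shows that the same method gives Theorem 3.2 of Jarner and Roberts (2002), on systems of drift conditions.

## 2. Definitions and the minorization condition

Let $(X_n)_{n\ge0}$ be a Markov chain with kernel $P$ on a space $(E,\mathcal E)$, with $\mathcal E$ countably generated. All functions are measurable. Kernels act on functions to their right and on measures to their left, and $s\otimes\nu$ is the kernel $s(x)\nu(dy)$. For a finite signed measure $\mu$ and $f\ge1$ put $\|\mu\|_f=\sup_{|g|\le f}|\mu(g)|=|\mu|(f)$. The measures of finite $f$-norm form a Banach space. The letter $K$ denotes a finite constant which may change from line to line but does not depend on $x$, $n$ or $\mu$.

Throughout, $P$ is aperiodic and $\psi$-irreducible, with $\psi$ maximal, and $\mathcal E^+=\{B:\psi(B)>0\}$. Thus, given $B\in\mathcal E^+$ and a nonzero measure $\lambda$, we have $\lambda P^j(B)>0$ for some $j$. A set $C$ is *petite* if $\sum_ja_jP^j\ge\mathbb 1_C\otimes\lambda$ for some probability distribution $(a_j)$ and some nonzero measure $\lambda$.

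Let $\tau_B=\min\{n\ge1:X_n\in B\}$. A set $A$ is *$(f,r)$-regular* if

$$\sup_{x\in A}\mathsf E_x\Bigg[\sum_{n=0}^{\tau_B-1}r(n)f(X_n)\Bigg]<\infty\qquad\text{for all }B\in\mathcal E^+.$$

The kernel $P$ is *$(f,r)$-regular* if every singleton and some set in $\mathcal E^+$ are $(f,r)$-regular.

We quote one fact, the description of aperiodicity by a small set [Meyn and Tweedie (1993), Theorems 5.2.2 and 5.4.4]. There are $D\in\mathcal E^+$ and a probability measure $\nu$ with $\nu(D)>0$ such that the integers $n\ge1$ for which

$$P^n\ge d_n\,\mathbb 1_D\otimes\nu\quad\text{for some }d_n>0 \tag{3}$$

have greatest common divisor 1. These integers are closed under addition, so (3) holds for all large $n$. The next lemma is the usual extension of this to petite sets.

**LEMMA 2.1.** *If $C$ is petite, then for every large $n$ there is $\varepsilon_n>0$ with $P^n\ge\varepsilon_n\mathbb 1_{C\cup D}\otimes\nu$.*

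PROOF. Take $(a_j)$ and $\lambda$ as in the definition. Choose $i$ and $0<\delta\le1$ with $\lambda P^i(D)\ge2\delta$, and $J$ with $\sum_{j>J}a_j\le\delta$. For $x\in C$ we have $\sum_{j\le J}a_jP^{j+i}(x,D)\ge\delta$, so $P^k(x,D)\ge\delta$ for some $k\le J+i$. For $x\in D$ this holds with $k=0$. By (3) we can take $\varepsilon_n=\delta\min_{0\le k\le J+i}d_{n-k}$. $\square$

Enlarging $C$ preserves (1). We therefore replace $C$ by $C\cup D$ and fix $N\ge1$ such that

$$C\in\mathcal E^+,\qquad\nu(C)>0,\qquad P^n\ge\varepsilon_n\mathbb 1_C\otimes\nu\quad\text{for all }n\ge N. \tag{4}$$

## 3. Regularity and convergence

### 3.1. *Drift conditions for killed chains*

We kill the chain in two ways. For $B\in\mathcal E^+$ the *taboo kernel* is $Q(x,A)=P(x,A\setminus B)$. It satisfies

$$Q^nf(x)=\mathsf E_x\big[f(X_n)\mathbb 1_{(n<\tau_B)}\big]. \tag{5}$$

The *residual kernel* is $Q=P^N-s\otimes\nu$, where $s=\frac12\varepsilon_N\mathbb 1_C$. Since only half of the minorization has been removed,

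$$Q\ge\tfrac12P^N\ge s\otimes\nu. \tag{6}$$

For both kernels the indicator in a drift condition can be absorbed into the test function.

**LEMMA 3.1.** *Assume (4), and let $Q$ be a taboo kernel or the residual kernel. There is a bounded function $h\ge0$ such that, for all $F,g\colon E\to[0,\infty]$ and $0<b<\infty$,*

$$PF+g\le F+b\mathbb 1_C\quad\Longrightarrow\quad Q(F+bh)+g\le F+bh.$$

PROOF. Let $L=1$ for a taboo kernel and $L=N$ for the residual kernel, so that $Q\le P^L$. We claim that, for some $M$ and $K$,

$$\sum_{k=0}^{L-1}P^k\mathbb 1_C\le K(1-Q^M1). \tag{7}$$

For a taboo kernel choose $j$ with $\nu P^j(B)>0$ and put $M=N+j$. Then

$$1-Q^M1\ge P^M\mathbb 1_B\ge\varepsilon_N\,\nu P^j(B)\,\mathbb 1_C.$$

For the residual kernel put $M=3$. Here $1-Q1=s$, so (6) and (4) give, for $0\le k<N$,

$$1-Q^31=s+Qs+Q^2s\ge\tfrac14P^kP^{2N-k}s\ge\tfrac14\varepsilon_{2N-k}\,\nu(s)\,P^k\mathbb 1_C.$$

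This proves (7). Its right-hand side equals $h-Qh$ for $h=K\sum_{j=0}^{M-1}Q^j1$. Iterating the hypothesis on $F$ now gives

$$QF+g\le P^LF+g\le F+b\sum_{k=0}^{L-1}P^k\mathbb 1_C\le F+b(h-Qh).\qquad\square$$

Without the indicator, all the rates come from one telescoping sum.

**LEMMA 3.2.** *Let $Q$ be a substochastic kernel, and let $U\colon E\to[1,\infty)$ satisfy $QU\le U-cU^\alpha$, where $c>0$ and $0\le\alpha<1$. Then, for $1\le\beta\le1/(1-\alpha)$,*

$$\sum_{n=0}^\infty r_\beta(n)\,Q^nU^{1-\beta(1-\alpha)}\le KU.$$

PROOF. Put $m=1/(1-\alpha)$, $\delta=\min(c,1)/(2m)$ and $W_n=U^{1/m}+n\delta$. By the hypothesis and the convexity of $t\mapsto t^m$,

$$QW_0^m\le W_0^m-2m\delta W_0^{m-1}\le(W_0-2\delta)^m.$$

Each measure $Q(x,\cdot)$ has mass at most 1, so Minkowski's inequality gives

$$QW_{n+1}^m\le\big(W_0-2\delta+(n+1)\delta\big)^m=(W_n-\delta)^m\le W_n^m-\delta W_n^{m-1}.$$

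Applying $Q^n$ and summing, we get $\delta\sum_nQ^nW_n^{m-1}\le U$. Finally, $W_n\ge\delta(n+1)$ and $W_n\ge U^{1/m}$, whence

$$W_n^{m-1}=W_n^{\beta-1}W_n^{m-\beta}\ge\delta^{\beta-1}r_\beta(n)\,U^{1-\beta/m}.\qquad\square$$

### 3.2. *From the killed chain to convergence*

The next lemma restores the mass removed by the residual kernel.

**LEMMA 3.3.** *Let $S=Q+s\otimes\nu$ be a Markov kernel, where $\nu$ is a probability measure, $s\ge0$, $\nu(s)>0$ and $Q\ge s\otimes\nu$. Let $f\ge1$ and $r(n)=(n+1)^\gamma$ with $\gamma\ge0$, and put $G=\sum_{n\ge0}r(n)Q^nf$. If $\nu(G)<\infty$, then every finite signed measure $\mu$ with $\mu(E)=0$ satisfies*

$$\sum_{n=0}^\infty r(n)\|\mu S^n\|_f\le K|\mu|(G). \tag{8}$$

PROOF. Put $p_n=\nu Q^ns$ and $t_n=\nu Q^n1$. Since $s=1-Q1$, we have $s\le1$ and $p_n=t_n-t_{n+1}$. Together with the hypotheses this gives

$$\sum_np_n\le1,\qquad p_n\ge\nu(s)^{n+1}>0,\qquad\sum_nr(n)t_n\le\nu(G)<\infty. \tag{9}$$

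By dominated convergence,

$$\lim_{\eta\downarrow0}\sum_n\frac{|p_n-\eta t_n|-p_n}{\eta}=-\sum_nt_n<0. \tag{10}$$

Indeed, the $n$th term is at most $t_n$ in modulus, and it equals $-t_n$ for small $\eta$ because $p_n>0$. We can therefore fix $0<\eta<1$ so that the numbers $q_n=|p_n-\eta t_n|$ have sum less than 1. As $q_n\le t_n$, dominated convergence and (9) then give $0<\theta\le1$ such that

$$\rho:=\sum_nw(n+1)q_n<1,\qquad\text{where }w(n)=(1+\theta n)^\gamma. \tag{11}$$

Note that $\theta^\gamma r\le w\le r$ and $w(j+k)\le w(j)w(k)$.

Let $u_n=\mu S^ns$. Iterating the identity $\mu S^{n+1}=\mu S^nQ+u_n\nu$ gives

$$\mu S^n=\mu Q^n+\sum_{k=0}^{n-1}u_k\,\nu Q^{n-1-k}. \tag{12}$$

Because $\mu S^n$ has mass zero, we also have $u_n=\mu S^n(s-\eta)$. Integrate $s-\eta$ against (12) and use $|s-\eta|\le1\le f$ to obtain

$$|u_n|\le|\mu|Q^nf+\sum_{k=0}^{n-1}|u_k|\,q_{n-1-k}.$$

Multiply by $w(n)$, use $w(n)\le w(k)w(n-k)$, and sum. The finite sums $A_T=\sum_{n\le T}w(n)|u_n|$ then satisfy $A_T\le|\mu|(G)+\rho A_T$, so

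$$\sum_nw(n)|u_n|\le\frac{|\mu|(G)}{1-\rho}.$$

Now take $f$-norms in (12) and sum in the same way:

$$\sum_nw(n)\|\mu S^n\|_f\le|\mu|(G)+w(1)\,\nu(G)\,\frac{|\mu|(G)}{1-\rho}.$$

Since $r\le\theta^{-\gamma}w$, this proves (8). $\square$

With $\eta=0$ the sequence $(u_n)$ would solve the usual renewal equation, whose kernel $(p_n)$ has sum exactly 1. This is where one classically appeals to Wiener's theorem, as in Erdős, Feller and Pollard (1949), or to a coupling. Here (10) is enough.

We can now prove the theorem of Jarner and Roberts.

**THEOREM 3.4.** *Let $P$ be $\psi$-irreducible and aperiodic, and let (1) hold with $V\colon E\to[1,\infty)$, $0<b,c<\infty$, $C$ petite and $0\le\alpha<1$. Then $P$ has a unique invariant distribution $\pi$. For each $1\le\beta\le1/(1-\alpha)$, the kernel $P$ is $(V_\beta,r_\beta)$-regular and (2) holds for every $x\in E$.*

PROOF. Assume (4), as we may, and write $f=V_\beta\ge1$ and $r=r_\beta$. Let $Q$ be a taboo kernel or the residual kernel. By Lemma 3.1, the function $U=V+bh$ satisfies $V\le U\le KV$ and

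$$QU\le U-cV^\alpha\le U-c'U^\alpha$$

for some $c'>0$. Lemma 3.2 then gives

$$\sum_{n=0}^\infty r(n)Q^nf\le KV. \tag{13}$$

*Regularity.* By (5), for the taboo kernel of $B\in\mathcal E^+$ this reads

$$\mathsf E_x\Bigg[\sum_{n=0}^{\tau_B-1}r(n)f(X_n)\Bigg]\le K_BV(x). \tag{14}$$

Hence every set on which $V$ is bounded is $(f,r)$-regular. This includes all singletons and the set $A=C\cap\{V\le v\}$, which lies in $\mathcal E^+$ for large $v$.

*Convergence.* Let $Q$ be the residual kernel. For any $x\in C$ we have $\varepsilon_N\nu(V)\le P^NV(x)\le V(x)+Nb<\infty$. By (6) and (13), Lemma 3.3 therefore applies to $S=P^N$, with $G\le KV$. Given $\mu$ of mass zero, apply it to $\mu P^j$ for $0\le j<N$. Since $|\mu P^j|(V)\le(1+Nb)|\mu|(V)$ and $r(nN+j)\le N^{\beta-1}r(n)$, we obtain

$$\sum_{n=0}^\infty r(n)\|\mu P^n\|_f\le K|\mu|(V). \tag{15}$$

Take $\mu=\delta_x-P(x,\cdot)$, for which $|\mu|(V)\le2V(x)+b$. By (15), the sequence $P^n(x,\cdot)$ has summable increments in $f$-norm. It converges in that norm, and so in total variation, to a probability measure $\pi_x$, which is then invariant. As $r$ is nondecreasing,

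$$r(n)\|P^n(x,\cdot)-\pi_x\|_f\le\sum_{k=n}^\infty r(k)\|\mu P^k\|_f\to0.$$

Taking $\mu=\delta_x-\delta_y$ in (15) shows that $\pi_x=\pi$ does not depend on $x$. Any invariant distribution $\pi'$ satisfies $\pi'=\pi'P^n\to\pi$ setwise, by bounded convergence, so $\pi'=\pi$. $\square$

The definition of regularity in Jarner and Roberts (2002) refers to three conditions, listed in their Theorem 2.1, which Tuominen and Tweedie (1994) showed to be equivalent. We do not need that equivalence. The set $A$ above is petite, $(f,r)$-regular and in $\mathcal E^+$, which gives the first and third conditions. For the second, put

$$H_n(x)=\mathbb 1_{A^c}(x)\,\mathsf E_x\Bigg[\sum_{k=0}^{\tau_A-1}r(n+k)f(X_k)\Bigg].$$

The expectation equals $r(n)f(x)+PH_{n+1}(x)$ by the Markov property, and is at most $r(n)K_AV(x)$ by (14). Thus the $H_n$ are finite, vanish on $A$, and satisfy the required inequalities $PH_{n+1}\le H_n-r(n)f+K_Av\,r(n)\mathbb 1_A$.

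## 4. Systems of drift conditions

The power $V^\alpha$ was needed only to reach (13). For a system of drift conditions that bound follows by iterating the potential kernel of $Q$, much as the fundamental kernel is iterated in the remark after Theorem 3.2 of Jarner and Roberts (2002). This gives their Theorem 3.2 as well.

**THEOREM 4.1.** *Let $P$ be $\psi$-irreducible and aperiodic. Let $F_0\colon E\to[0,\infty]$ be finite somewhere, let $F_1,\dots,F_\ell\colon E\to[1,\infty)$ with $\ell\ge1$, and let*

$$PF_{i-1}\le F_{i-1}-c_iF_i+b_i\mathbb 1_{C_i},\qquad i=1,\dots,\ell,$$

*where $0<b_i,c_i<\infty$ and the $C_i$ are petite. Then $E_0=\{F_0<\infty\}$ is absorbing, $\psi(E_0^c)=0$, and there is a unique invariant distribution $\pi$. For $1\le i\le\ell$ and $B\in\mathcal E^+$, the bound (14) holds with $f=F_i$, $r=r_i$ and $V=F_0+1$. Moreover, $r_i(n)\|P^n(x,\cdot)-\pi\|_{F_i}\to0$ for every $x\in E_0$.*

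PROOF. The first drift condition shows that $E_0$ is absorbing. Its complement cannot be reached from the nonempty set $E_0$, so it is $\psi$-null. By Lemma 2.1, the set $C=D\cup C_1\cup\dots\cup C_\ell$ satisfies (4) for some $N$. In particular, $C$ meets $E_0$.

Replace $F_0$ by $V=F_0+1$, so that every $F_i\ge1$. Let $Q$ be a taboo kernel or the residual kernel, and put $R=\sum_{n\ge0}Q^n$. Telescoping the conclusion of Lemma 3.1 gives $c_iRF_i\le F_{i-1}+b_ih\le KF_{i-1}$. Hence

$$\frac1{(i-1)!}\sum_nr_i(n)Q^nF_i\le\sum_n\binom{n+i-1}{i-1}Q^nF_i=R^iF_i\le KV.$$

This is (13). The bound (14) and convergence to a common invariant limit $\pi$ follow as in Theorem 3.4, with the points $x$ and $y$ in the convergence argument taken in $E_0$.

For uniqueness, note that $P^n\mathbb 1_{E_0}$ increases to a function $g$ which equals 1 on $E_0$ and, by irreducibility, is positive everywhere. An invariant distribution $\pi'$ has $\pi'(g)=\pi'(E_0)$, so it is concentrated on $E_0$. Then $\pi'=\pi'P^n\to\pi$ as before. $\square$
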